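\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\SUB}{\mathrm{SUB}}

\title{{\bf Exactness of the subtour relaxation on Demidenko matrices and other four-point classes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
The classical solvable cases of the symmetric Travelling Salesman Problem (TSP) are defined by
four-point conditions, which compare the three pairings of any four cities.
There are six such conditions. The TSP is known to be polynomially solvable under three of them
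(Demidenko, Van der Veen and relaxed Kalmanson matrices) and NP-hard under the other three.

We prove that in all three solvable cases the subtour relaxation of Dantzig, Fulkerson and Johnson
is exact: its value equals the length of a shortest tour.
We then determine all systems of four-point conditions that make the relaxation exact.
They include every solvable system but one.
For Hamiltonian paths with given end cities, we show that none of the three conditions alone
guarantees exactness, whereas the Demidenko and Van der Veen conditions together do.
\end{abstract}

\section{Introduction}
In the symmetric travelling salesman problem (TSP) we are given a symmetric $n\times n$ matrix
$C=(c_{ij})$ and look for a shortest tour through the cities $1,\ldots,n$.
In the Path-TSP we look instead for a shortest Hamiltonian path between two given cities $s$ and $t$.
Both problems are NP-hard.

Two old lines of research respond to this hardness.
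The first identifies classes of matrices on which the problems become easy; see the survey by
Burkard \& al \cite{BSurv}.
The second starts from the linear programming relaxation of Dantzig, Fulkerson \& Johnson \cite{DFJ}.
This paper shows that the relaxation already solves the main symmetric cases found by the first line.

\paragraph{Polynomially solvable cases of the TSP.}
Four cities $i<j<k<\ell$ can be paired in three ways, with lengths
\[
\A=c_{ij}+c_{k\ell},\qquad \B=c_{ik}+c_{j\ell},\qquad \C=c_{i\ell}+c_{jk}.
\]
A \emph{four-point condition} is one of the six inequalities between two of these sums,
imposed on all quadruples.
On the matrices of Kalmanson \cite{Kalmanson} ($\A\le\B$ and $\C\le\B$) and of Supnick \cite{Supnick}
($\A\le\B\le\C$), one fixed tour is always optimal.

Under a single condition the optimal tour depends on the matrix.
Dynamic programming finds it in polynomial time if $\A\le\B$ (Demidenko \cite{Demidenko}),
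if $\A\le\C$ (Van der Veen \cite{Veen}), and if $\C\le\B$ (the relaxed Kalmanson case of
Deineko, Klinz \& Woeginger \cite{DKW}).
Under each of the three reverse conditions the TSP is NP-hard.
The complete classification is due to Deineko, Klinz, Tiskin \& Woeginger \cite{DKTW}.

\c{C}ela, Deineko \& Woeginger \cite{CDW} extended Demidenko's theorem to the Path-TSP.
They remove forbidden pairs of arcs by exchanges and optimize over the remaining paths.
Our starting point is to ask what such exchanges achieve on fractional tours and paths.

\paragraph{The subtour relaxation.}
The relaxation of \cite{DFJ} allows fractional edge values, subject to every city having degree $2$
and every cut having value at least $2$.
Its optimum is the lower bound of Held \& Karp \cite{HK}, and it can be computed in polynomial time \cite{GLS}.
We call the relaxation \emph{exact} on $C$ if this bound equals the length of a shortest tour.
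Exactness can fail for six cities.

On Kalmanson matrices exactness is immediate from known results.
Up to terms that only depend on single cities, such a matrix is a non-negative combination of
cut metrics of intervals (Chepoi \& Fichet \cite{CF}), and the tour $1,2,\ldots,n$ crosses each of
these cuts just twice.
This argument needs one tour that is optimal for the whole class.
We are not aware of an earlier exactness result for any single four-point condition.

\paragraph{Contribution and organization of the paper.}
We prove that the subtour relaxation is exact on symmetric Demidenko, Van der Veen and
relaxed Kalmanson matrices.
Hence, unless P$=$NP, \emph{a single four-point condition makes the TSP polynomially solvable
if and only if it makes the subtour relaxation exact.}

More generally, a system of four-point conditions guarantees exactness if and only if it is contained
neither in $\{\B\le\A,\ \B\le\C\}$ nor in $\{\B\le\A,\ \C\le\A\}$.
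Among the excluded systems only $\{\B\le\A,\ \B\le\C\}$ is polynomially solvable by the classification
in \cite{DKTW}, and for this system the relaxation is still exact when $n$ is odd.

Unlike the dynamic programs, the linear program does not depend on the numbering of the cities.
It therefore gives the optimal tour length even if the conditions only hold after an unknown renumbering.
If they hold strictly, it also gives an optimal tour.

For the Path-TSP the relaxation is exact, for all end cities, if both $\A\le\B$ and $\A\le\C$ hold.
It can fail on Kalmanson matrices and on Van der Veen matrices.
Thus the polynomial case of \cite{CDW} is not captured by the subtour relaxation,
although Demidenko's case is.

Section~\ref{sec:pre} collects notation and three simple tools.
Sections~\ref{sec:dem}, \ref{sec:veen} and \ref{sec:rk} treat the three single conditions.
Section~\ref{sec:general} classifies all systems, Section~\ref{sec:path} deals with paths,
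and Section~\ref{sec:final} lists what remains open.

\section{Definitions, notations and preliminaries}\label{sec:pre}
Throughout, $n\ge4$ and $C$ is symmetric with arbitrary real entries.
We write $\overline{a,b}$ for $\{a,a+1,\ldots,b\}$.

\subsection{Tours, cuts and heights}
An \emph{edge} is a pair $(i,j)$ of cities with $i<j$.
We consider vectors $x=(x_{ij})$ indexed by the edges, with cost $c(x)=\sum c_{ij}x_{ij}$,
and we identify a tour with its incidence vector.
The \emph{support} of $x$ consists of the edges of positive value.
For disjoint sets $S,T$ of cities, $x(S,T)$ is the total value of the edges between them.
We put $d(S)=x(S,\overline{1,n}\setminus S)$.
The polytope $\SUB$ is defined by $x\ge0$ and
\begin{align}
d(\{v\})&=2 \qquad\text{for every city } v, \label{eq:deg}\\
d(S)&\ge2 \qquad\text{for every non-empty proper subset } S\subset\overline{1,n}. \label{eq:cut}
\end{align}
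The subtour relaxation minimizes $c(x)$ over $\SUB$.
Given \eqref{eq:deg}, inequality \eqref{eq:cut} says that the edges inside $S$ have total value at most $|S|-1$.

For $g\in\overline{1,n-1}$, the \emph{gap} $g$ lies between the cities $g$ and $g+1$.
The edge $(i,j)$ \emph{covers} the gaps $i,\ldots,j-1$.
The \emph{height} of $x$ at gap $g$ is $h_g=d(\overline{1,g})/2$, and we set $h_0=h_n=0$.
Let $L(v)$ and $R(v)$ be the total values of the edges that join $v$ to smaller and to larger cities.
Under \eqref{eq:deg},
\begin{equation}\label{eq:LR}
R(v)=1+h_v-h_{v-1},\qquad L(v)=1-h_v+h_{v-1}.
\end{equation}
A tour is \emph{pyramidal} if it consists of two increasing paths from $1$ to $n$.

\begin{lemma}\label{lem:pyr}
If $x\ge0$ satisfies \eqref{eq:deg} and $h_1=\cdots=h_{n-1}=1$, then $x$ is a convex combination
of pyramidal tours.
\end{lemma}
\proof
By \eqref{eq:LR}, the equations say that $R(1)=L(n)=2$ and $L(v)=R(v)=1$ for $1<v<n$.
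These are the constraints of a transportation problem, so with $x\ge0$ they define an integral polytope.
An integral point splits into two increasing paths from $1$ to $n$, which together visit every other city once.
\qed

\smallskip
Take two different pairings of the same four cities.
An \emph{exchange} adds some $\varepsilon>0$ to both edges of the first pairing and subtracts $\varepsilon$
from both edges of the second. The following is checked by inspection.

\begin{observation}\label{obs:ex}
An exchange preserves $d(S)$ unless $S$ contains exactly two of the four cities.
It decreases $d(S)$ only if these two cities form one of the increased edges.
\end{observation}

Several counterexamples use the standard fractional point of $\SUB$ for $n=6$, which we call a \emph{prism}.
It has value $1/2$ on the edges of two disjoint triangles and value $1$ on a perfect matching between them.

\subsection{Classes of matrices}
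The matrix $C$ is a \emph{Demidenko matrix} if it satisfies $\A\le\B$, and a
\emph{relaxed Kalmanson matrix} if it satisfies $\C\le\B$.
It is a \emph{Van der Veen matrix} if
\begin{equation}\label{eq:veen}
c_{ij}+c_{j+1,\ell}\le c_{i\ell}+c_{j,j+1}\qquad\text{for all } i<j<j+1<\ell .
\end{equation}
This only requires $\A\le\C$ for quadruples with $k=j+1$.

Demidenko matrices are closely related to anti-Robinson matrices; see \cite{DW,CDWrec}.
We use the relation in the following form.

\begin{lemma}\label{lem:rob}
For every Demidenko matrix there are numbers $u_1,\ldots,u_n$ such that $c'_{ij}=c_{ij}-u_i-u_j$ satisfies
$c'_{jk}\le c'_{i\ell}$ whenever $i\le j<k\le\ell$.
\end{lemma}
\proof
For $i<j$ and $\ell>j+1$, the condition $\A\le\B$ gives $c_{ij}-c_{i,j+1}\le c_{j\ell}-c_{j+1,\ell}$.
So for each $j\in\overline{1,n-1}$ we can choose $u_j-u_{j+1}$ to be at least all the left-hand sides
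and at most all the right-hand sides.
Then $c'_{ij}\le c'_{i,j+1}$ and $c'_{j+1,\ell}\le c'_{j\ell}$, and the claim follows by iteration.
\qed

\section{Exactness on Demidenko matrices}\label{sec:dem}
By Lemma~\ref{lem:rob} an edge can be replaced by any edge inside it at no extra cost, once the costs
have been normalized. We shrink all edges at once by treating them as jobs.

We use a classical scheduling fact (Hall's theorem and Glover's rule \cite{Glover}).
Suppose that every unit job has a window of consecutive time slots and that every slot has an integer capacity.
Suppose also that no interval of slots contains the windows of more jobs than its total capacity.
List the jobs by non-decreasing end of their windows.
A job is \emph{waiting} if its window has begun and it has not yet been served.
At each slot in turn, serve waiting jobs in list order up to the capacity.
Then every job is served within its window.

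\begin{theorem}\label{thm:dem}
The subtour relaxation is exact on every Demidenko matrix.
\end{theorem}
\proof
Under \eqref{eq:deg} the costs $c$ and $c'$ differ by a constant, so we work with $c'$.
Let $x$ be an optimal vertex of $\SUB$, and let $N$ be a positive integer such that $Nx$ is integral.
The time slots are the gaps $1,\ldots,n-1$.
For every edge $(i,j)$ create $Nx_{ij}$ jobs with window $\overline{i,j-1}$.
There are $nN$ jobs.
By \eqref{eq:cut} for $S=\overline{a,b+1}$, an interval $\overline{a,b}\ne\overline{1,n-1}$
contains the windows of at most $N(b-a+1)$ jobs.

We schedule the jobs twice, using the same list.
In the first run slot $1$ has capacity $2N$, and in the second run slot $n-1$ has capacity $2N$.
All other capacities are $N$.
Both runs serve every job within its window, and both fill every slot.
Let $\lambda(J)$ and $\rho(J)$ be the slots of job $J$ in the first and in the second run.

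We claim that a job waiting at slot $g$ in the first run is also waiting at $g$ in the second run.
This is clear for $g=1$.
Suppose that it holds for some $g\le n-2$.
At slot $g$ the first run has a subset of the waiting jobs and at least as much capacity.
So if a job waits in both runs and is served at $g$ by the second, it is also served at $g$ by the first.
This proves the claim for $g+1$.
Taking $g=\lambda(J)$ yields $\lambda(J)\le\rho(J)$.

Now let every job $J$ contribute $1/N$ to the edge $(\lambda(J),\rho(J)+1)$, and call the resulting vector $x'$.
This edge lies inside the edge that created $J$, so $c'(x')\le c'(x)$.
In $x'$, the value $R(v)$ is the capacity of slot $v$ in the first run divided by $N$,
and $L(v)$ is the capacity of slot $v-1$ in the second run divided by $N$.
Hence $R(1)=L(n)=2$ and $L(v)=R(v)=1$ for $1<v<n$.
By Lemma~\ref{lem:pyr}, $x'$ is a convex combination of tours, and one of them costs at most $c'(x)$.
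\qed

\section{Exactness on Van der Veen matrices}\label{sec:veen}
Here we lower the heights to $1$, from left to right, by the exchanges that correspond to \eqref{eq:veen}.
The intermediate vectors may leave $\SUB$.
We allow negative values on the edges $(j,j+1)$, and we only keep the cut constraints of the
\emph{alternating sets}
\[
S_{pq}=\{v:\ \mathrm{median}(p,v,q)\equiv p\},\qquad 1\le p<q\le n .
\]
All congruences in this section are modulo $2$.
Thus $S_{pq}$ contains $\overline{1,p}$, and membership changes exactly at the gaps $p,\ldots,q-1$.

For $j\in\overline{2,n-1}$, let $Q_j$ be the polyhedron defined by \eqref{eq:deg} and
\[
x_{i\ell}\ge0 \ \ (\ell\ge i+2),\qquad h_1=\cdots=h_{j-1}=1,\qquad d(S_{pq})\ge2 \ \ (j-1\le p<q\le n).
\]
Clearly $\SUB\subseteq Q_2$.

\begin{lemma}\label{lem:step}
Let $C$ be a Van der Veen matrix and let $j\in\overline{2,n-2}$.
For every $y\in Q_j$ there is an $x\in Q_{j+1}$ with $c(x)\le c(y)$.
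\end{lemma}
\proof
Since $S_{j,j+1}=\overline{1,j}$, we have $h_j\ge1$ on $Q_j$.
So we can choose $x\in Q_j$ with $c(x)\le c(y)$ and with minimum $h_j$.
It suffices to show that $h_j=1$.
Suppose that $h_j>1$, and put $P=\overline{1,j-1}$.
Then $d(P)=2$, and $x(P,\{j\})<1$ by \eqref{eq:LR}.

Call an edge $(i,\ell)$ of the support \emph{passing} if $i<j$ and $\ell\ge j+2$.
The constraint for $S_{j-1,j+2}=P\cup\{j+1\}$ gives $x(P,\{j+1\})\le1$.
Hence a passing edge exists.
Call $q\in\overline{j+2,n}$ \emph{tight} if $d(S_{jq})=2$.
A passing edge $(i,\ell)$ is \emph{good} for $q$ if $\min(\ell,q)\equiv j$, that is, if $\ell\in S_{jq}$.

\emph{Every tight $q$ has a good edge.}
Let $U=S_{jq}\setminus P$.
This is the complement of $S_{j-1,q}$, so $d(U)\ge2$.
From $2=d(P\cup U)=2+d(U)-2x(P,U)$ we get $x(P,U)\ge1>x(P,\{j\})$.
As $j+1\notin U$, some passing edge ends in $U$.

\emph{One passing edge is good for all tight $q$.}
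This is trivial if no $q$ is tight. Otherwise there are two cases.
\begin{itemize}
\item[(a)] Some tight $q$ satisfies $q\not\equiv j$.
Take the smallest such $q$ and an edge $(i,\ell)$ that is good for it.
Then $\ell<q$ and $\ell\equiv j$.
Every tight $q'<\ell$ satisfies $q'\equiv j$, so the edge is good for all tight $q'$.
\item[(b)] Every tight $q$ satisfies $q\equiv j$.
Take the largest one and an edge $(i,\ell)$ that is good for it.
For tight $q'$, the value $\min(\ell,q')$ equals $q'$ or $\min(\ell,q)$, and both are congruent to $j$.
\end{itemize}

For this edge $(i,\ell)$, add a small $\varepsilon>0$ to $x_{ij}$ and $x_{j+1,\ell}$,
and subtract it from $x_{i\ell}$ and $x_{j,j+1}$.
By \eqref{eq:veen} the cost does not increase.
By Observation~\ref{obs:ex}, the degrees and $h_1,\ldots,h_{j-1}$ are unchanged, and $d(S_{pq})$ can only
decrease if $S_{pq}$ separates $\{i,j\}$ from $\{j+1,\ell\}$.

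This does not happen for $p=j-1$, where $i$ and $j$ are separated.
It does not happen for $p\ge j+1$, where $j$ and $j+1$ are on the same side.
For $p=j$ and tight $q$, the cities $j$ and $\ell$ are on the same side.
The other constraints with $p=j$ have slack.
So the new vector lies in $Q_j$.
Its height at gap $j$ is $h_j-\varepsilon$, a contradiction.
\qed

\begin{theorem}\label{thm:veen}
The subtour relaxation is exact on every Van der Veen matrix.
\end{theorem}
\proof
Start from an optimal point of $\SUB$ and apply Lemma~\ref{lem:step} for $j=2,\ldots,n-2$.
We obtain a vector $x\in Q_{n-1}$ of no greater cost, and $h_1=\cdots=h_{n-1}=1$.
For every gap $g$,
\[
2=d(\overline{1,g})=R(g)+L(g+1)-x_{g,g+1}+\sum_{i<g,\ \ell>g+1}x_{i\ell}.
\]
By \eqref{eq:LR} we have $R(g)\ge1$ and $L(g+1)\ge1$, and the last sum is non-negative.
Therefore $x_{g,g+1}\ge0$.
So $x\ge0$, and Lemma~\ref{lem:pyr} completes the proof.
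\qed

\section{Exactness on relaxed Kalmanson matrices}\label{sec:rk}
On these matrices an optimal tour need not be pyramidal, and the heights can be large.
We round the heights at a common random threshold and build one tour for the rounded heights.
Threshold rounding is a standard device from submodular minimization.
Fixing the heights of a tour amounts to fixing its peaks and valleys, an idea used for this class in \cite{DKW,DKTW}.

For gaps $a\le b$, let $\pi_{ab}(x)$ be the total value of the edges that cover all gaps in $\overline{a,b}$.
Thus $\pi_{aa}=2h_a$, and for $a<b$ a direct count gives
\begin{equation}\label{eq:pi}
\pi_{ab}=h_a+h_b-\tfrac12\,d(\overline{a+1,b}).
\end{equation}
For $a<b$, let $\mu_{ab}(h)$ be the sum of the two smallest terms of the sequence $h_a,\ldots,h_b$, minus $1$.

\begin{observation}\label{obs:mu}
If $x\in\SUB$ has heights $h$, then $\pi_{ab}(x)\le\mu_{ab}(h)$ for all $a<b$.
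Equality holds for $b=a+1$.
\end{observation}
\proof
For $a\le g<g'\le b$ we have $\pi_{ab}\le\pi_{gg'}\le h_g+h_{g'}-1$ by \eqref{eq:pi} and \eqref{eq:cut}.
For $b=a+1$ use \eqref{eq:pi} and \eqref{eq:deg}.
\qed

\smallskip
For integral heights, a single tour attains all these bounds.

\begin{lemma}\label{lem:tour}
Let $H_0,\ldots,H_n$ be integers with $H_0=H_n=0$, with $H_g\ge1$ for $0<g<n$, and with $|H_g-H_{g-1}|\le1$.
There is a tour $T$ with heights $H$ such that $\pi_{ab}(T)=\mu_{ab}(H)$ for all gaps $a<b$.
\end{lemma}
\proof
For $r\ge1$, an \emph{$r$-block} is a set $\overline{u,v}$ of at least two cities such that $u,\ldots,v-1$
is a maximal run of gaps $g$ with $H_g\ge r$.
Its gaps with $H_g=r$ cut it into consecutive \emph{pieces} $B_0,\ldots,B_m$.
The first and the last gap of the block have $H_g=r$, so $B_0=\{u\}$ and $B_m=\{v\}$.
Every piece is a single city or an $(r+1)$-block.

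For $t=1,\ldots,m$, join the first city of $B_{t-1}$ to the last city of $B_t$, and call this an edge of \emph{level} $r$.
By downward induction on $r$, every piece carries a Hamiltonian path between its first and its last city.
The new edges link these paths into a Hamiltonian path of the block from $u$ to $v$.
The only $1$-block is $\overline{1,n}$, and we close its path by the edge $(1,n)$ to obtain $T$.

Fix gaps $a\le b$, and let $z=\min\{H_a,\ldots,H_b\}$.
We count the edges that cover all these gaps.
The edge $(1,n)$ is one of them.
For $1\le r<z$ the gaps lie inside one inner piece of an $r$-block, so exactly two edges of level $r$ cover them.
An edge of level $z$ covers exactly one gap with $H_g=z$, together with the two adjacent pieces.
So level $z$ contributes one edge if the minimum $z$ is attained only once, and none otherwise.
Higher levels contribute nothing.

Hence $\pi_{ab}(T)=2z$ if the minimum is attained only once, and $\pi_{ab}(T)=2z-1$ otherwise.
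For $a=b$ this shows that $T$ has heights $H$.
For $a<b$ the second smallest term is $z+1$ in the first case and $z$ in the second, so $\pi_{ab}(T)=\mu_{ab}(H)$.
\qed

\begin{theorem}\label{thm:rk}
The subtour relaxation is exact on every relaxed Kalmanson matrix.
\end{theorem}
\proof
Put $\pi_{ab}=0$ if $a=0$ or $b=n$.
Every vector satisfies
\[
x_{i\ell}=\pi_{i,\ell-1}-\pi_{i-1,\ell-1}-\pi_{i\ell}+\pi_{i-1,\ell}.
\]
So $c(x)=\sum_{a\le b}w_{ab}\,\pi_{ab}(x)$, with coefficients that only depend on $C$.
For $b\ge a+2$,
\[
w_{ab}=c_{a,b+1}+c_{a+1,b}-c_{ab}-c_{a+1,b+1}\le0,
\]
by the condition $\C\le\B$ for the cities $a,a+1,b,b+1$.

Let $x\in\SUB$ have heights $h$.
Choose $\theta\in[0,1)$ uniformly at random and set $H_g=\lfloor h_g+\theta\rfloor$.
By \eqref{eq:cut} and \eqref{eq:LR}, Lemma~\ref{lem:tour} applies to $H$ and yields a random tour $T$.
We have $\mathbb{E}[H_g]=h_g$.
The rounding is monotone, so the two smallest terms of $H_a,\ldots,H_b$ are the roundings of the two
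smallest terms of $h_a,\ldots,h_b$.
Therefore $\mathbb{E}[\pi_{ab}(T)]=\mu_{ab}(h)$ for $a<b$.

By Observation~\ref{obs:mu}, $\mathbb{E}[\pi_{ab}(T)]\ge\pi_{ab}(x)$ for all $a\le b$, with equality for $b\le a+1$.
Hence $\mathbb{E}[c(T)]\le c(x)$, and some tour costs at most $c(x)$.
\qed

\section{Exactness under four-point conditions: the general case}\label{sec:general}
A \emph{system} is any set of four-point conditions.
To classify all systems we need two more positive results and two examples.
The tours in the next two proofs are known: they are the star polygon of \cite{Kalmanson}
and the shoelace tour of Halton \cite{Halton}.

\begin{lemma}\label{lem:odd}
If $n$ is odd and $C$ satisfies $\B\le\A$ and $\B\le\C$, then the subtour relaxation is exact.
\end{lemma}
\proof
Place the cities in order at the corners of a regular $n$-gon.
Among the cheapest non-negative solutions of \eqref{eq:deg}, choose one of maximum Euclidean length.
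Any two disjoint edges of its support cross.
Otherwise an exchange towards the crossing pairing would increase the Euclidean length without increasing the cost.

Let an edge $e$ of the support have $p$ cities on one side and $q\ge p$ cities on the other.
No edge of the support joins two of these $q$ cities.
Counting degrees gives $2q\le2p+4-2x_e$, so $q\le p+1$.
As $n$ is odd, the edges with this property form a single cycle of length $n$.
The only solution of \eqref{eq:deg} on an odd cycle is its incidence vector.
\qed

\begin{lemma}\label{lem:even}
If $n=2m$ and $C$ satisfies $\B\le\C\le\A$, then the subtour relaxation is exact.
\end{lemma}
\proof
We keep only $x\ge0$, the equations \eqref{eq:deg}, and the constraints $d(T_r)\ge2$ for
$T_r=\overline{1,r}\cup\overline{m+1,m+r}$ with $1\le r<m$.
Choose an optimal solution that maximizes the total value between the halves $\overline{1,m}$ and $\overline{m+1,n}$.

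By \eqref{eq:deg}, both halves contain the same total value.
If it is positive, take edges $(i,j)$ and $(k,\ell)$ of the support in the first and in the second half,
and exchange towards $(i,\ell)$ and $(j,k)$.
The cost does not increase, since $\C\le\A$.
No $T_r$ separates $\{i,\ell\}$ from $\{j,k\}$, so feasibility is preserved.
This contradicts the choice of $x$.
Hence all edges of the support run between the halves.

Let $F_{ab}=x(\overline{1,a},\overline{m+1,m+b})$.
Summation by parts gives
\[
c(x)=\mathrm{const}+\sum_{a,b=1}^{m-1}\bigl(c_{a,m+b}+c_{a+1,m+b+1}-c_{a,m+b+1}-c_{a+1,m+b}\bigr)F_{ab},
\]
and the coefficients are non-positive since $\B\le\C$.
The constraints imply $F_{ab}\le2\min(a,b)$ for $a\ne b$ and $F_{aa}\le2a-1$ for $a<m$.
All these bounds are attained by the tour with the edges $(1,m+1)$ and $(m,n)$,
and the edges $(r,m+r+1)$ and $(r+1,m+r)$ for $1\le r<m$.
\qed

\begin{example}\label{ex:one}\rm
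Let $n=6$, and let $\delta_{ij}$ be the distance in the cycle $1,2,\ldots,6$ with unit edge lengths.
This is a Kalmanson matrix, so $c_{ij}=3-\delta_{ij}$ satisfies $\B\le\A$ and $\B\le\C$.
The prism with triangles $\{1,3,5\}$, $\{2,4,6\}$ and matching $(1,4),(2,5),(3,6)$ costs $3$.
Only three edges have cost $0$, so every tour costs at least $3$.
Its cost is even, because the cycle is bipartite.
Hence the relaxation is not exact.
\end{example}

\begin{example}\label{ex:two}\rm
The Horton graph $G$ has $96$ vertices and is cubic, bipartite, $3$-connected and non-Hamiltonian \cite{BM}.
Number one colour class $1,\ldots,48$.
Put $c_{ij}=\gamma_{ij}-|i-j|$, where $\gamma_{ij}=0$ on the edges of $G$ and $\gamma_{ij}=1$ elsewhere.
Both $\A-\B$ and $\A-\C$ are at least $2(k-j)-2\ge0$.

The vector with value $2/3$ on the edges of $G$ lies in $\SUB$.
It costs $-M$, where $M=2\sum_v|v-48.5|$.
Since $|i-j|\le|i-48.5|+|j-48.5|$, every tour costs at least $1-M$.
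Hence the relaxation is not exact.
\end{example}

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a system of four-point conditions.
The subtour relaxation is exact on all symmetric matrices that satisfy $\Sigma$ if and only if $\Sigma$
is contained neither in $\{\B\le\A,\ \B\le\C\}$ nor in $\{\B\le\A,\ \C\le\A\}$.
\end{theorem}
\proof
Necessity follows from Examples~\ref{ex:one} and~\ref{ex:two}.
Conversely, if $\Sigma$ contains $\A\le\B$, $\A\le\C$ or $\C\le\B$,
apply Theorem~\ref{thm:dem}, \ref{thm:veen} or~\ref{thm:rk}.
Otherwise $\Sigma$ must contain both $\B\le\C$ and $\C\le\A$.
Then Lemmas~\ref{lem:odd} and~\ref{lem:even} apply.
\qed

\begin{corollary}\label{cor:perm}
Suppose that, after an unknown renumbering of the cities, a rational symmetric matrix satisfies
one of the exact systems of Theorem~\ref{thm:main}.
Then the optimal tour length can be computed in polynomial time.
If all inequalities of the system hold strictly, then every optimal vertex of $\SUB$ is a tour.
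\end{corollary}
\proof
The polytope $\SUB$ is invariant under renumbering, and an optimal vertex can be found in polynomial time \cite{GLS}.
In the strict case, let $x$ be an optimal vertex and let $D$ be a cost matrix whose unique optimum over $\SUB$ is $x$.
For small $\varepsilon>0$, the matrix $C+\varepsilon D$ still satisfies the system, and its unique optimum is $x$.
By exactness, $x$ is a tour.
\qed

\section{The subtour relaxation of the Path-TSP}\label{sec:path}
Hamiltonian paths between $s$ and $t$ correspond to tours through the edge $(s,t)$.
The subtour relaxation of the Path-TSP therefore minimizes $c(x)-c_{st}$ over the face $x_{st}=1$ of $\SUB$.
None of Theorems~\ref{thm:dem}, \ref{thm:veen} and~\ref{thm:rk} carries over to arbitrary end cities.

\begin{example}\rm
Take the Kalmanson matrix $(\delta_{ij})$ of Example~\ref{ex:one}, with $s=1$ and $t=4$.
It is both a Demidenko and a relaxed Kalmanson matrix.
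The prism with triangles $\{1,2,6\}$, $\{3,4,5\}$ and matching $(1,4),(2,3),(5,6)$ has value $6$.
Every Hamiltonian path from $1$ to $4$ has odd length.
It cannot consist of unit edges only, so its length is at least $7$.
(This is the well-known cycle example for the path relaxation.)
\end{example}

\begin{example}\rm
Let $n=6$, $s=1$ and $t=6$.
Put $c_{ij}=0$ if $|i-j|=2$, and $c_{ij}=|i-j|$ otherwise.
Then $\A\le\ell-i\le\C$.
The prism with triangles $\{1,2,3\}$, $\{4,5,6\}$ and matching $(1,6),(2,4),(3,5)$ has value $2$.
A path of length at most $2$ could switch between odd and even cities only once.
It would thus start at $1$ and use edges of cost $0$ through $3$ and $5$, and it would end with $2,4,6$.
But $c_{25}=3$.
\end{example}

Two of the conditions together restore exactness. This covers in particular all Supnick matrices.

\begin{theorem}\label{thm:path}
If $C$ satisfies $\A\le\B$ and $\A\le\C$, then the subtour relaxation of the Path-TSP is exact for all $s\ne t$.
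\end{theorem}
\proof
Adding $\varepsilon|i-j|$ to $c_{ij}$ makes both conditions strict.
Both optimal values are continuous in $C$, so we may assume strictness.
Next decrease $c_{st}$ until every optimal point of $\SUB$ has $x_{st}=1$, and let $x$ be such a point.
We show that $h_g=1$ for every gap $g$.
By Lemma~\ref{lem:pyr}, $x$ is then a convex combination of tours, all of which contain $(s,t)$.

By duality and standard uncrossing (see \cite{CFN}), there are numbers $u_v$ and a family $\mathcal{L}$ of
pairwise non-crossing sets with weights $y_S>0$ such that
\begin{equation}\label{eq:dual}
c_{ij}\ \ge\ u_i+u_j+\sum\{y_S:\ S\in\mathcal{L}\text{ separates } i \text{ from } j\}.
\end{equation}
Equality holds on the support of $x$, and $d(S)=2$ for all $S\in\mathcal{L}$.
Represent the cuts of $\mathcal{L}$ and of the single cities by the edges of a tree whose leaves are the cities.

Fix a gap $g$ and put $P=\overline{1,g}$.
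Let $F$ be the set of support edges other than $(s,t)$ that cover $g$.
Every edge of $F$ defines a path in the tree, directed from its smaller to its larger city.

\emph{Any two of these paths traverse a common tree edge in the same direction.}
This is clear if they share a city.
Otherwise let $i<j$ be their smaller cities and $k<\ell$ their larger cities.
The two edges together cost more than $c_{ij}+c_{k\ell}$, also after the decrease of $c_{st}$.
By \eqref{eq:dual} and Observation~\ref{obs:ex}, some $S\in\mathcal{L}$ separates $\{i,j\}$ from $\{k,\ell\}$.

By the Helly property of subtrees, all the paths contain a common node $z$.
If $z$ is a leaf, they all traverse its edge in the same direction.
Otherwise any two of them agree in the edge by which they enter $z$ or in the edge by which they leave $z$.
Ordered pairs that agree pairwise in some coordinate all agree in one fixed coordinate.
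In either case we obtain a set $S$ with $d(S)=2$ that contains the smaller city,
but not the larger city, of every edge of $F$.

Suppose that $d(P)>2$.
The edges of $F$ have total value at least $d(P)-1$, and they all join $S\cap P$ to the complement $W$ of $S\cup P$.
Hence
\[
d(S\setminus P)+d(P\setminus S)=d(S)+d(P)-2x(S\cap P,W)\le4-d(P)<2 .
\]
Since $S\ne P$, one of the two sets on the left is a non-empty proper subset.
This contradicts \eqref{eq:cut}.
\qed

\section{Final remarks}\label{sec:final}
We have determined the systems of four-point conditions that make the subtour relaxation of the symmetric TSP exact.
The three proofs for single conditions are constructive, and their rounding steps never look at the matrix.

For the Path-TSP we do not have a complete classification.
It would be interesting to find natural additional inequalities that make the path relaxation exact
on Demidenko matrices.
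Our results also do not settle the question of \cite{CDW} whether that case can be solved in quadratic time.

Finally, if the numbering is unknown and the inequalities are not strict, Corollary~\ref{cor:perm} only gives
the optimal length.
We do not know how to extract a tour from the linear program in this situation without first recovering the numbering.

\end{document}
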